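\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}

\newtheorem{Definition}{Definition}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]

\begin{document}

\title{A short proof of signal recovery under the high order RIP condition with prior support information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen and Li proved that weighted $l_1$ minimization recovers signals
stably and robustly under a high order RIP condition, for both bounded
$l_2$ noise and Dantzig selector noise. We give a short, self-contained
proof of their theorem for the whole range of parameters, with the same
noise constants and a slightly smaller compressibility constant. The
original argument writes the tail of the error as a convex combination of
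sparse vectors, averages a quadratic identity over that combination, and
tunes a free parameter. We replace these three steps by estimating a
single inner product. The unweighted case is the sufficient condition
$\delta_{tk}<\sqrt{(t-1)/t}$ of Cai and Zhang.
\end{abstract}

\section{Introduction}

In compressed sensing one observes
\begin{align}\label{model}
y=Ax+z,
\end{align}
where $A\in\mathbb{R}^{n\times N}$ has far fewer rows than columns and
$z$ is noise, and one seeks the nearly sparse signal
$x\in\mathbb{R}^N$. Sometimes an estimate
$\widetilde T\subseteq\{1,\ldots,N\}$ of the support of $x$ is at hand.
It can be exploited by fixing $\omega\in[0,1]$ and solving
\begin{align}\label{prog}
\underset{v\in\mathbb{R}^N}{\rm minimize}\ \
\|v\|_{1,\mathrm w}=\sum_i \mathrm w_i|v_i|
\quad\text{subject to}\quad y-Av\in\mathcal B,
\end{align}
where $\mathrm w_i=\omega$ on $\widetilde T$ and $\mathrm w_i=1$
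elsewhere. The set $\mathcal B$ describes the noise, and will be one of
\[
\mathcal B^{l_2}(\varepsilon)=\{z:\|z\|_2\le\varepsilon\},\qquad
\mathcal B^{DS}(\varepsilon)=\{z:\|A^Tz\|_\infty\le\varepsilon\}.
\]
The choice $\omega=1$ is standard $l_1$ minimization \cite{CT,CRT}. The
choice $\omega=0$ was studied by Vaswani and Lu \cite{VL}, among others,
and general $\omega$ by Friedlander et al.\ \cite{FMSY}. Their guarantees
are expressed through the restricted isometry property (RIP) of Cand\`es
and Tao \cite{CT}.

\begin{Definition}
For an integer $1\le s\le N$, the restricted isometry constant $\delta_s$
of $A$ is the least $\delta\ge0$ such that
\[
(1-\delta)\|v\|_2^2\le\|Av\|_2^2\le(1+\delta)\|v\|_2^2
\]
whenever $v$ has at most $s$ nonzero entries. For other real
$s\in[1,N]$, put $\delta_s=\delta_{\lceil s\rceil}$.
\end{Definition}

For $\omega=1$, Cai and Zhang \cite{CZ} showed that
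$\delta_{tk}<\sqrt{(t-1)/t}$ suffices for the stable recovery of nearly
$k$-sparse signals, and that this is optimal for $t\ge4/3$. Chen and Li
\cite[Theorem 3.1]{CL} extended the sufficient condition to all weights.
Their proof follows that of \cite{CZ}. The tail of the error is
decomposed into sparse vectors by the polytope lemma
\cite[Lemma 1.1]{CZ}; see also Xu and Xu \cite{XX}. The RIP is applied to
two families of vectors depending on a parameter $\mu$, the results are
combined through a quadratic identity, and $\mu$ is chosen suitably. An
inequality for power sums \cite[Lemma 5.3]{CZ1} finishes the argument.

Later work has streamlined this theory by isolating a robust null space
inequality. This was done by Ranjan and Vidyasagar \cite{RV} for standard
$l_1$ minimization and by Wang and Wang \cite{WW} for a penalized form of
(\ref{prog}); see also the recent analysis of the LASSO by R.~Y.~Zhang
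\cite{Z}. To our knowledge, the existing derivations of such inequalities
up to the Cai--Zhang threshold still rest on the convex decomposition.

Our purpose is to prove the theorem of Chen and Li without the
decomposition, the identity, the parameter $\mu$ or the power sum
inequality. Let $h$ be the error and $h_U$ its large part. We estimate
$\langle g,h\rangle$ for the single vector $g=(I-A^TA)h_U$. The point is
to complete $U$ to a set of size $\lceil tk\rceil$ with the largest
entries of $g$, rather than those of $h$. The Cauchy--Schwarz inequality
on this one set already gives the right constants.

Section \ref{sec2} fixes the notation and states two lemmas. Section
\ref{sec3} states the theorem and compares it with earlier results.
Section \ref{sec4} proves the lemmas and the theorem, without appeal to
any result from the literature.

\section{Preliminaries}\label{sec2}

For an index set $T$, the vector $v_T$ agrees with $v$ on $T$ and
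vanishes elsewhere. ``Largest entries'' always refers to absolute values,
with ties broken arbitrarily. Let $k$ be a positive integer, and let
$T_0$, with $|T_0|\le k$, be the support of a best $k$-term approximation
of $x$. The size and accuracy of $\widetilde T$ are measured by
$\rho\ge0$ and $\alpha\in[0,1]$, where
\[
|\widetilde T|=\rho k,\qquad |\widetilde T\cap T_0|=\alpha\rho k .
\]
The symmetric difference thus satisfies
$|T_0\triangle\widetilde T|\le(1+\rho-2\alpha\rho)k$. Put
\[
\gamma=\omega+(1-\omega)\sqrt{1+\rho-2\alpha\rho},\qquad
d=\begin{cases}1,&\omega=1,\\
\max\{1,\,1+\rho-2\alpha\rho\},&\omega<1.\end{cases}
\]
These are the parameters of \cite{CL}, where the maximum is written as
$1-\alpha\rho+\max\{\alpha,1-\alpha\}\rho$. Note that $dk$ is an integer,
$d\ge1$ and $\gamma\le\sqrt d$. Note also that
\[
\|x_{T_0^c}\|_{1,\mathrm w}
=\omega\|x_{T_0^c}\|_1+(1-\omega)\|x_{\widetilde T^c\cap T_0^c}\|_1 .
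\]

By the definition of $\delta_s$, every principal submatrix of $I-A^TA$ of
order at most $s$ has its eigenvalues in $[-\delta_s,\delta_s]$. It is
symmetric, so its operator norm is at most $\delta_s$. In other words,
\begin{align}\label{rip}
\big\|\big((I-A^TA)v\big)_W\big\|_2\le\delta_s\|v\|_2
\qquad\text{if }\operatorname{supp}(v)\subseteq W,\ |W|\le s .
\end{align}
This form of the RIP is familiar from the analysis of hard thresholding
algorithms \cite[Chapter 6]{FR}.

The first lemma is due to Friedlander et al. We include its proof for
completeness.

\begin{Lemma}[\cite{FMSY}]\label{cone}
If $\|x+h\|_{1,\mathrm w}\le\|x\|_{1,\mathrm w}$, then
\[
\|h_{T_0^c}\|_1\le\omega\|h_{T_0}\|_1
+(1-\omega)\|h_{T_0\triangle\widetilde T}\|_1
+2\|x_{T_0^c}\|_{1,\mathrm w}.
\]
\end{Lemma}

The second lemma is our main tool. It involves neither the weights nor
the minimization problem.

\begin{Lemma}\label{key}
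Let $h\in\mathbb{R}^N$, let $s\le N$ be an integer, and let $S$ be an
index set with $|S|<s$. There is a set $U\supseteq S$ with $|U|\le s$
such that
\begin{align}\label{keyineq}
\|h_U\|_2^2\le\langle Ah_U,Ah\rangle
+\delta_s\|h_U\|_2\sqrt{\|h_U\|_2^2+\frac{\|h_{S^c}\|_1^2}{s-|S|}}\,.
\end{align}
\end{Lemma}

Three ingredients of its proof have precedents. The set $U$ comes from
the thresholding used in \cite{CZ,CL}. The one-line estimate (\ref{top})
below is the classical duality between the sum of the $m$ largest moduli
and the norm $\max\{\|\cdot\|_\infty,\|\cdot\|_1/m\}$; it is the dual
counterpart of the polytope lemma. Finally, the idea of bounding the
diagonal and off-diagonal blocks of $I-A^TA$ jointly goes back at least
to the condition $\delta_{2k}<4/\sqrt{41}$ of Andersson and Str\"omberg
\cite{AS} (see also \cite[Chapter 6]{FR}), where the tail of $h$ is cut
into consecutive blocks.

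\section{Main results}\label{sec3}

\begin{Theorem}[cf.\ \cite{CL}, Theorem 3.1]\label{main}
Let $x\in\mathbb{R}^N$, $\widetilde T\subseteq\{1,\ldots,N\}$ and
$\omega\in[0,1]$ be arbitrary, and let $T_0,\gamma,d$ be as in Section
\ref{sec2}. Assume that, for some $t>d$,
\begin{align}\label{cond}
\delta:=\delta_{tk}<\theta:=\sqrt{\frac{t-d}{t-d+\gamma^2}} .
\end{align}
Set $L=t-d+\gamma^2$, $\kappa=\delta/(L(\theta-\delta))$, and
\[
D_0=\frac{\theta\sqrt{2(1+\delta)}}{\theta-\delta},\qquad
D_0'=\frac{\theta\sqrt{2\lceil tk\rceil}}{\theta-\delta},\qquad
D_1=\sqrt2\,\gamma\kappa+\sqrt\kappa+\frac1{\sqrt{8d}} .
\]
Let $y=Ax+z$ with $z\in\mathcal B$, and let $\widehat x$ be any minimizer
of {\rm(\ref{prog})}. If $\mathcal B=\mathcal B^{l_2}(\varepsilon)$, then
\begin{align}\label{bound}
\|\widehat x-x\|_2\le D_0(2\varepsilon)
+D_1\frac{2\big(\omega\|x_{T_0^c}\|_1
+(1-\omega)\|x_{\widetilde T^c\cap T_0^c}\|_1\big)}{\sqrt k}.
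\end{align}
If $\mathcal B=\mathcal B^{DS}(\varepsilon)$, then {\rm(\ref{bound})}
holds with $D_0'$ in place of $D_0$.
\end{Theorem}

\begin{Remark}
The three constants in \cite{CL} are
\[
\frac{\sqrt{2(t-d)L(1+\delta)}}{L(\theta-\delta)},\quad
\frac{\sqrt{2(t-d)L\lceil tk\rceil}}{L(\theta-\delta)},\quad
\frac{\sqrt2\,\delta\gamma+\sqrt{L(\theta-\delta)\delta}}
{L(\theta-\delta)}+\frac1{\sqrt d}.
\]
Since $\sqrt{(t-d)L}=\theta L$, the first two are $D_0$ and $D_0'$. The
third equals $\sqrt2\gamma\kappa+\sqrt\kappa+1/\sqrt d$, which exceeds
$D_1$. So Theorem \ref{main} contains the theorem of Chen and Li in full.
For $\omega=1$ we have $d=\gamma=1$, and (\ref{cond}) is the condition of
Cai and Zhang.
\end{Remark}

The next two remarks are not needed for the proof.

\begin{Remark}
Lemma \ref{key} also yields a robust null space inequality. Let
$\delta_s<1$ and $R=\|h_{S^c}\|_1/\sqrt{s-|S|}$. On $[0,\infty)$ the
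function $f(X)=X-\delta_s\sqrt{X^2+R^2}$ has slope at least $1-\delta_s$
and vanishes at $\delta_sR/\sqrt{1-\delta_s^2}$. By (\ref{keyineq}),
$f(\|h_U\|_2)\le\sqrt{1+\delta_s}\,\|Ah\|_2$. As $S\subseteq U$, it
follows that
\[
\|h_S\|_2\le\frac{\delta_s}{\sqrt{1-\delta_s^2}}\,
\frac{\|h_{S^c}\|_1}{\sqrt{s-|S|}}
+\frac{\sqrt{1+\delta_s}}{1-\delta_s}\,\|Ah\|_2 .
\]
The first coefficient is the one in \cite[Lemma 2]{WW} and in the high
order case of \cite{Z}. The second is smaller than the value
$2/((1-\delta_s)\sqrt{1+\delta_s})$ used there.
\end{Remark}

\begin{Remark}
Chen and Li make a separate statement about sharpness
\cite[Theorem 3.2]{CL}, which we neither use nor reprove. Their example
takes $\|x_0\|_{1,\mathrm w}=\|x_0\|_1$, so for $\omega<1$ its support
must miss $\widetilde T$. Among signals with the prescribed accuracy
$\alpha$, condition (\ref{cond}) need not be optimal.

For instance, let $\omega=0$, $\rho=1$, $\alpha=3/4$ and $t=2$, so that
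$d=1$ and $\theta=\sqrt{2/3}$. Let $x$ be $k$-sparse, let
$\varepsilon=0$, and put $h=\widehat x-x$, so that $Ah=0$. Apply Lemma
\ref{key} with $s=2k$ and $S=T_0\cup\widetilde T$, for which
$s-|S|\ge3k/4$. Lemma \ref{cone} gives
$\|h_{S^c}\|_1\le\|h_{T_0\setminus\widetilde T}\|_1
\le\sqrt{k/4}\,\|h_U\|_2$. Then (\ref{keyineq}) gives
$\|h_U\|_2^2\le\sqrt{4/3}\,\delta_{2k}\|h_U\|_2^2$. Hence $h=0$ under the
weaker condition $\delta_{2k}<\sqrt{3/4}$.
\end{Remark}

\section{Proofs}\label{sec4}

\begin{proof}[Proof of Lemma \ref{cone}]
The triangle inequality, applied on $T_0$ and on $T_0^c$, turns the
hypothesis into
\[
\|h_{T_0^c}\|_{1,\mathrm w}\le\|h_{T_0}\|_{1,\mathrm w}
+2\|x_{T_0^c}\|_{1,\mathrm w}.
\]
Substitute $\|h_{T_0}\|_{1,\mathrm w}=\omega\|h_{T_0}\|_1
+(1-\omega)\|h_{T_0\setminus\widetilde T}\|_1$ and add
$(1-\omega)\|h_{\widetilde T\setminus T_0}\|_1$ to both sides.
\end{proof}

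\begin{proof}[Proof of Lemma \ref{key}]
Put
\[
\lambda=\frac{\|h_{S^c}\|_1}{s-|S|},\qquad
U=S\cup\{i:|h_i|>\lambda\},\qquad m=s-|U| .
\]
Then
\begin{align}\label{flat}
\|h_{U^c}\|_\infty\le\lambda,\qquad
\|h_{U^c}\|_1\le\|h_{S^c}\|_1-\lambda|U\setminus S|=m\lambda .
\end{align}
In particular $m\ge0$ (if $\lambda=0$, then $U=S$).

Let $g=(I-A^TA)h_U$. Let $J\subseteq U^c$ index the $m$ largest entries
of $g$ outside $U$, and let $b=\|g_{(U\cup J)^c}\|_\infty$. Since
$|g_i|\ge b$ on $J$ and $|g_i|\le b$ on $U^c\setminus J$, the bounds
(\ref{flat}) give
\begin{align}\label{top}
\langle g,h_{U^c}\rangle
\le\sum_{i\in J}(|g_i|-b)|h_i|+b\|h_{U^c}\|_1
\le\sum_{i\in J}(|g_i|-b)\lambda+bm\lambda
=\sum_{i\in J}|g_i|\lambda .
\end{align}
Now apply the Cauchy--Schwarz inequality on $U\cup J$, and then
(\ref{rip}) with $v=h_U$ and $W=U\cup J$, a set of size $s$:
\begin{align*}
\|h_U\|_2^2-\langle Ah_U,Ah\rangle=\langle g,h\rangle
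&\le\sum_{i\in U}g_ih_i+\sum_{i\in J}|g_i|\lambda\\
&\le\|g_{U\cup J}\|_2\sqrt{\|h_U\|_2^2+m\lambda^2}\\
&\le\delta_s\|h_U\|_2\sqrt{\|h_U\|_2^2+m\lambda^2}.
\end{align*}
Since $m\le s-|S|$, this proves (\ref{keyineq}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $h=\widehat x-x$ and $s=\lceil tk\rceil$, and let $S$ index the $dk$
largest entries of $h$, so that $s-|S|\ge(t-d)k>0$. Take $U\supseteq S$
from Lemma \ref{key}, and put
\[
X=\|h_U\|_2,\qquad P=2\|x_{T_0^c}\|_{1,\mathrm w}/\sqrt k .
\]

We first bound $\|h\|_2$ in terms of $X$. Every set $T$ with $|T|\le dk$
satisfies $\|h_T\|_1\le\sqrt{|T|}\,\|h_S\|_2\le\sqrt{|T|}\,X$. This
applies to $T_0$ and, when $\omega<1$, to $T_0\triangle\widetilde T$. As
$x$ is feasible for (\ref{prog}), Lemma \ref{cone} gives
\begin{align}\label{tail}
\|h_{S^c}\|_1\le\|h_{T_0^c}\|_1\le\sqrt k\,(\gamma X+P).
\end{align}
Moreover $\|h_{S^c}\|_\infty\le X/\sqrt{dk}$ and $\gamma\le\sqrt d$, so
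\begin{align}\label{total}
\|h\|_2^2\le X^2+\|h_{S^c}\|_\infty\|h_{S^c}\|_1
\le2X^2+\frac{XP}{\sqrt d}
\le\Big(\sqrt2\,X+\frac P{\sqrt{8d}}\Big)^2 .
\end{align}

It remains to bound $X$. Both $x$ and $\widehat x$ are feasible, so
$\|Ah\|_2\le2\varepsilon$ in the $l_2$ case and
$\|A^TAh\|_\infty\le2\varepsilon$ in the Dantzig selector case. Since
$|U|\le s$, we have $\|Ah_U\|_2\le\sqrt{1+\delta}\,X$ and
$\|h_U\|_1\le\sqrt s\,X$. Therefore $\langle Ah_U,Ah\rangle\le\eta X$,
where $\eta=2\varepsilon\sqrt{1+\delta}$ in the first case and
$\eta=2\varepsilon\sqrt s$ in the second. Inserting this and (\ref{tail})
into (\ref{keyineq}), and using $X\sqrt{X^2+c}\le X^2+c/2$ for $c\ge0$,
we get
\begin{align*}
X^2&\le\eta X+\delta X\sqrt{X^2+\frac{(\gamma X+P)^2}{t-d}}
=\eta X+\frac\delta\theta\,X\sqrt{X^2+\frac{2\gamma PX+P^2}{L}}\\
&\le\eta X+\frac\delta\theta\Big(X^2+\frac{2\gamma PX+P^2}{2L}\Big).
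\end{align*}
Because $\delta<\theta$, this rearranges to
\[
X^2\le\Big(\frac{\theta\eta}{\theta-\delta}+\gamma\kappa P\Big)X
+\frac{\kappa P^2}2 .
\]
For $B,C\ge0$, the inequality $X^2\le BX+C$ forces $X\le B+\sqrt C$.
Hence, by (\ref{total}),
\[
\|h\|_2\le\frac{\sqrt2\,\theta\eta}{\theta-\delta}
+\Big(\sqrt2\,\gamma\kappa+\sqrt\kappa+\frac1{\sqrt{8d}}\Big)P .
\]
The two values of $\eta$ give the two assertions of the theorem.
\end{proof}

\end{document}
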